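# The Exact Convergence Rate of Linear Backpropagation on a Fixed Random Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear backpropagation (LinBP) omits ReLU derivatives from the backward pass. Li, Guo, Liu and Zhang found that, in a teacher–student attack on a Gaussian network, it approaches the target faster than backpropagation (BP). Their analysis averages each update over the weights, whereas an attacker faces one fixed network. We ask which method is ahead in the end on that network. For any depth, proportional widths and any choice of skipped derivatives, we determine the exact terminal rate of convergence. The order is reversed: at every step size, each skipped derivative strictly worsens the rate. We also find the exact widths below which LinBP fails to reach the target from almost every starting point. For the two-layer model with dimensions $d_1,d_2,d_3$, the boundary is $(d_2-2d_1)(d_3-2d_1)=2d_1^2$.

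## 1 Introduction

Gradient-based attacks on neural networks normally obtain their search directions from BP. Guo *et al.* [1] proposed LinBP, which treats some or all ReLUs as identity maps in the backward pass, and showed that it yields more transferable adversarial examples. Li *et al.* [2] then studied its convergence. In their two-layer Gaussian model the expected LinBP update points straight at the target, and they concluded that LinBP stays closer to the target than BP for suitably small steps.

An expectation over the weights describes an infinitely wide network. When the widths are comparable to the input dimension, the fluctuations of the weights matter, and the same fluctuations act at every step. We therefore ask: *on one fixed network, at what rate does LinBP finally converge, and does it keep its lead?*

We answer this exactly for Gaussian networks of any depth. Near the target, both methods are linear iterations. Their two matrices have the same limiting normalized trace for every power, so these averages cannot tell them apart. Yet the eigenvalues for BP fill an interval, while those for LinBP spread into the complex plane, out to a curve that we compute. This makes LinBP strictly slower. Once the curve passes the origin, LinBP is unstable at every step size, although BP is still stable.

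Section 2 sets up the model. Section 3 states the results and relates them to earlier work. Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in the appendices.

## 2 Background and Preliminary Knowledge

### 2.1 White-box Adversarial Attack

Fix $L\ge2$, let $\sigma$ be the ReLU, and consider

$$g(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad W_l\in\mathbb R^{n_l\times n_{l-1}},\quad n_0=k .$$

As in [2], the attacker minimizes $\frac12\|g(x)-g(x^\star)\|^2$, where the target $x^\star\neq0$ is independent of the weights.

Put $p_0=k$, $p_L=n_L$, and $p_l=n_l/2$ for the hidden layers. Thus $p_l$ is the typical number of active units. All weights are independent, and those in $W_l$ are $N(0,1/p_l)$. Other variances only rescale the step size. We let $k\to\infty$ with

$$k/p_l\to\rho_l\in(0,1)\quad(1\le l\le L),\qquad \rho_0=1 .$$

If some $\rho_l$ exceeded $1$, the output would not determine $x^\star$ even locally. "With high probability" (w.h.p.) means with probability tending to one. Constants do not depend on $k$.

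### 2.2 Linear Backpropagation

Let $D_l(x)$ be the diagonal $0/1$ mask of active units in layer $l$. For $\theta\in[0,1]^{L-1}$, define $\tilde D_l=D_l+\sqrt{\theta_l}\,(I-D_l)$ and

$$A(x)=W_LD_{L-1}W_{L-1}\cdots D_1W_1,\qquad B_\theta(x)=W_L\tilde D_{L-1}W_{L-1}\cdots\tilde D_1W_1 .$$

We study the update

$$x^{(t+1)}=x^{(t)}-\eta\,B_\theta(x^{(t)})^T\big(g(x^{(t)})-g(x^\star)\big).\tag{1}$$

BP is $\theta=0$, and full LinBP is $\theta=(1,\dots,1)$. The partial LinBP of [1], [2] is $\theta=(0,\dots,0,1,\dots,1)$. We set $\theta_L=0$.

W.h.p. the masks are constant near $x^\star$. There, (1) reads

$$x^{(t+1)}-x^\star=(I-\eta J_\theta)(x^{(t)}-x^\star),\qquad J_\theta=B_\theta(x^\star)^TA(x^\star).\tag{2}$$

### 2.3 The Spectrum of BP

Let $\nu$ be the free multiplicative convolution of the Marchenko–Pastur laws with mean one and ratios $\rho_1,\dots,\rho_L$. It is the limiting eigenvalue law of $J_0=A^TA$. Let $[\lambda_-,\lambda_+]\subset(0,\infty)$ be the convex hull of its support, and put $\Omega=\mathbb C\setminus[\lambda_-,\lambda_+]$. Define

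$$\mu(z)=\int\frac{\lambda\,d\nu(\lambda)}{z-\lambda},\qquad \zeta(m)=\frac1m\prod_{l=0}^L(1+\rho_lm).$$

Voiculescu's $S$-transform formula [9, Section 5.3] and analytic continuation give

$$z\,\mu(z)=\prod_{l=0}^L\big(1+\rho_l\mu(z)\big),\qquad z\in\Omega.\tag{3}$$

In particular, $\mu\ne0$ and $z=\zeta(\mu(z))$. Also $\mu(0)=-1$.

## 3 Theoretical Analyses

LinBP is a straight-through estimator [4]. Yin *et al.* [5] showed that the identity estimator can be unstable when training networks with quantized activations. The closest guarantees for (1) are due to Joshi *et al.* [3], who use the same iteration to invert generative networks. They prove global convergence when $n_l\gtrsim5^lk$ in the hidden layers and $n_L\gtrsim2^Lk$, up to logarithms. These are sufficient conditions and do not identify the rate. Our results are exact, but they concern the end of the trajectory.

In random matrix theory, Akemann *et al.* [6] found the limiting spectrum of a product of two correlated complex Gaussian matrices. The endpoints of their ellipse, at correlation $1/\sqrt2$, arise from Corollary 1 below as $\rho_1\to0$. Collins *et al.* [7] recently proved that the spectrum of any polynomial in GUE matrices converges to that of its free limit; see also [8]. We do not use that theorem. Our task is to locate the spectrum of a specific real, rectangular model at every depth and to compare it across $\theta$.

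### 3.1 Theoretical Analyses for Adversarial Attack

For $z\in\Omega$, write $\mu=\mu(z)$ and $c_l=1+\rho_l\mu$, and run the recursion

$$s_0=|\mu|^2,\qquad s_l=\rho_l|\mu|^2+\frac{(\theta_l+|c_l|^2)\,s_{l-1}}{1-\rho_ls_{l-1}}.\tag{4}$$

Call $z$ *admissible* if $\rho_ls_{l-1}<1$ for $l=1,\dots,L$. Let $\Sigma_\theta$ be the complement in $\mathbb C$ of the admissible set, and put

$$r_\theta(\eta)=\max_{z\in\Sigma_\theta}|1-\eta z| .$$

**Lemma 1.** *The set $\Sigma_\theta$ is compact, and $\Sigma_0=[\lambda_-,\lambda_+]$. If $\theta\le\theta'$ coordinatewise and $\theta\ne\theta'$, then $r_\theta(\eta)<r_{\theta'}(\eta)$ for every $\eta>0$.*

The first theorem identifies $r_\theta(\eta)$ as the rate of (2).

**Theorem 1.** *Fix $\theta$, $\eta>0$ and $0<r_-<r_\theta(\eta)<r_+$. There is a constant $C$ such that, w.h.p., for all $t\ge0$,*

$$C^{-1}r_-^t\le k^{-1/2}\|(I-\eta J_\theta)^t\|_F\le\|(I-\eta J_\theta)^t\|\le Cr_+^t .$$

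*In particular, the spectral radius $R_\theta$ of $I-\eta J_\theta$ converges in probability to $r_\theta(\eta)$.*

The Frobenius term is the root mean square error over uniformly random initial directions. The slow rate is therefore not caused by a few stray eigenvalues. It also governs the nonlinear iteration, wherever that starts.

**Theorem 2.** *Fix $\theta$ and $\eta>0$. W.h.p., the following holds for Lebesgue-almost every $x^{(0)}$. If (1) converges to $x^\star$, then $R_\theta<1$ and*

$$\lim_{t\to\infty}\|x^{(t)}-x^\star\|^{1/t}=R_\theta .$$

*The same holds if the iterates are clipped to an $\ell_\infty$ ball of fixed radius around $x^{(0)}$, as in [2].*

By Lemma 1, if both methods converge to $x^\star$, the ratio of the BP error to the LinBP error tends to zero exponentially. This holds in every norm, including the $\ell_1$ norm used in [2].

We next determine when the target is stable at all. Define

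$$S_0=1,\qquad S_l=S_{l-1}+\frac{\theta_lS_{l-1}+\rho_l(S_{l-1}-1)^2}{1-\rho_lS_{l-1}}.\tag{5}$$

**Theorem 3.** *There is a step size with $r_\theta(\eta)<1$ if and only if*

$$\rho_lS_{l-1}<1\qquad\text{for }l=1,\dots,L.\tag{6}$$

*(a) If (6) holds, then $\eta_\theta=\min_{z\in\Sigma_\theta}2\operatorname{Re}z/|z|^2$ is positive. For each $0<\eta<\eta_\theta$, w.h.p. (1) converges to $x^\star$ from a neighborhood of $x^\star$.*

*(b) Suppose (6) fails, and its first failure is not the equality $\rho_LS_{L-1}=1$. Then for each $\eta>0$ we have $r_\theta(\eta)>1$, and w.h.p. the starting points from which (1) converges to $x^\star$ form a null set.*

One may read $kS_l$ as an effective input dimension after layer $l$. Condition (6) asks each layer to have more active units than the effective dimension it receives. Under BP that dimension stays equal to $k$. Each skipped ReLU more than doubles it.

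For the model of [2], the answer takes a closed form.

**Corollary 1.** *Let $L=2$ and $(n_0,n_1,n_2)=(d_1,d_2,d_3)$, with fixed ratios $\rho_1=2d_1/d_2<1$ and $\rho_2=d_1/d_3<1$. Let $m_-<0<m_+$ be the roots nearest zero, one of each sign, of*

$$2\rho_1\rho_2m^3+\big(\rho_1+(1+\theta)\rho_2+\rho_1\rho_2\big)m^2=1 .\tag{7}$$

*Then $r_\theta(\eta)=\max_\pm|1-\eta\,\zeta(m_\pm)|$. BP always has a step size with rate below one. LinBP has one if and only if*

$$(d_2-2d_1)(d_3-2d_1)>2d_1^2 .$$

### 3.2 Theoretical Analyses for Model Training

For the one-layer training problem of [2], the same question has an immediate answer. Near the teacher $w^\star$, both updates equal $X^TDX(w-w^\star)$, where $D=\operatorname{diag}(Xw^\star>0)$. The terminal rates therefore coincide. A skipped derivative affects the terminal rate only when another weight layer follows the ReLU and sends error back to its inactive units.

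### 3.3 Discussions about $\eta$, $t$ and the Dimensions

Lemma 1 implies that BP tolerates strictly larger steps than LinBP.

For fixed $t$, Appendix C shows that $k^{-1}\operatorname{Tr}(I-\eta J_\theta)^t$ has a limit independent of $\theta$. On average, the two iterations (2) thus make the same progress along the initial error. The excess error of LinBP lies in the orthogonal directions.

In many attacks the output is the narrow end, so that $n_L/p_l$ has a limit in $(0,1)$ for all $l<L$. While the masks remain those of $x^\star$, each step multiplies the output residual by $I-\eta AB_\theta^T$. By Lemma 2 below, $(n_L/k)B_\theta A^T$ has asymptotically the law of $J$ for the network with reversed widths and reversed $\theta$. Theorem 1 and criterion (6) then apply to this residual recursion.

## 4 Numerical Illustrations

The following values come from the formulas; no simulations were run. The table lists $[\zeta(m_-),\zeta(m_+)]$ for the two-layer model with $d_2=d_3=wd_1$.

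| $w$ | BP | LinBP |
|---|---|---|
| 3 | $[0.020,\ 4.370]$ | $[-0.017,\ 4.381]$ |
| 4 | $[0.056,\ 3.747]$ | $[0.025,\ 3.757]$ |
| 8 | $[0.190,\ 2.719]$ | $[0.171,\ 2.728]$ |

At $w=3$, LinBP is unstable. At $w=4$, it needs about $2.2$ times as many small steps per digit of accuracy as BP.

If $n_1=\dots=n_L=wk$, BP is stable for $w>2$ at every depth. The threshold for full LinBP is $2+\sqrt2$ at $L=2$, about $8.4$ at $L=3$, and about $19.1$ at $L=4$.

## 5 Conclusion

We have determined the terminal rate and the stability threshold of LinBP on fixed Gaussian networks of any depth. Every skipped derivative worsens the rate, so the advantage found in [2] cannot persist when both methods reach the target. We have not determined the basin of attraction, where LinBP may still do better. Whether (6) also guarantees convergence from a random start remains open.

## Appendix A: Proof of Lemma 1

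For $l\ge1$ we have $c_l\ne0$. Otherwise (3) would force $z=0$, where $c_l=1-\rho_l$. Put

$$h(z)=\int\frac{\lambda\,d\nu(\lambda)}{|z-\lambda|^2}.$$

Then $\operatorname{Im}\mu=-h\operatorname{Im}z$, and $\mu'=-h$ on $\Omega\cap\mathbb R$.

Regard (4) as a function of $\theta$ and of any number $\mu$ with $\mu c_1\cdots c_L\ne0$. Set $\kappa_\theta(\mu)=\rho_Ls_{L-1}$ if $\rho_ls_{l-1}<1$ for all $l<L$, and $\kappa_\theta(\mu)=\infty$ otherwise. Admissibility means $\kappa_\theta(\mu(z))<1$.

The function $\kappa$ is jointly continuous with values in $(0,\infty]$. It is nondecreasing in each $\theta_l$, and strictly increasing where it is finite. It tends to zero as $\mu\to0$. Hence $\Sigma_\theta$ is compact.

**The case $\theta=0$.** Write $u_l$ for $s_l$ in this case. Direct expansion gives

$$\operatorname{Im}\big[\bar c_l(u_{l-1}+\mu)\big]=(1-\rho_lu_{l-1})\operatorname{Im}\mu,\qquad u_l+\mu=\frac{\bar c_l(u_{l-1}+\mu)}{1-\rho_lu_{l-1}}.\tag{8}$$

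Let $\operatorname{Im}z<0$, so that $\mu$ and all $c_l$ have arguments in $(0,\pi)$. Put $\omega_l=\arg\mu-\sum_{j=0}^l\arg c_j$. By (3), the continuous function $\omega_L+\arg z$ takes values in $2\pi\mathbb Z$. It tends to zero as $z\to-i\infty$. Therefore

$$\pi>\omega_0>\dots>\omega_L=-\arg z>0.\tag{9}$$

Now $u_0+\mu=\bar c_0\mu$ has argument $\omega_0$. If $u_{l-1}+\mu$ has argument $\omega_{l-1}$, then (9) and the first identity in (8) give $\rho_lu_{l-1}<1$. The second identity then gives $\arg(u_l+\mu)=\omega_l$. By induction, $z$ is admissible, and so is $\bar z$.

Multiplying the second identities in (8) and using (3) yields $(u_L+\mu)\prod_{l=1}^L(1-\rho_lu_{l-1})=|\mu|^2\bar z$. Taking imaginary parts,

$$\prod_{l=1}^L(1-\rho_lu_{l-1})=\frac{|\mu|^2}{h(z)}.\tag{10}$$

For real $z\in\Omega$, continuity gives $\kappa_0\le1$ and (10). The right side of (10) is positive, so $\kappa_0<1$. Thus $\Sigma_0=[\lambda_-,\lambda_+]$.

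**The endpoints.** Let real $z\in\Omega$ tend to $\lambda_\pm$. Then $\mu(z)$ is monotone, and by (3) it has a finite limit $\mu_\pm\ne0$ with $\zeta(\mu_\pm)=\lambda_\pm\ne0$. So $\mu_\pm$ lies in the domain of $\kappa$.

We must have $\zeta'(\mu_\pm)=0$. Otherwise a local inverse of $\zeta$ would continue $\mu$ analytically across $\lambda_\pm$, with real values on the real axis. Stieltjes inversion would then exclude $\lambda_\pm$ from the support of $\nu$. Hence $h=-1/\zeta'(\mu)\to\infty$. Since $\kappa_0(\mu_\pm)\le1$, only the last factor in (10) can vanish, and $\kappa_0(\mu_\pm)=1$.

**Strict monotonicity.** If $\theta'\neq0$, then $\kappa_{\theta'}(\mu_\pm)>1$. So $\Sigma_{\theta'}$ contains real points beyond both endpoints, and $r_{\theta'}>r_0$.

Now let $0\ne\theta\le\theta'$ with $\theta\ne\theta'$. Since $r_\theta>r_0$, a point $z$ attaining $r_\theta$ lies in $\Omega$. It is a limit of admissible points, so $\kappa_\theta(\mu(z))=1$. Then $\kappa_{\theta'}>1$ in a neighborhood of $z$, which gives $r_{\theta'}>r_\theta$. ∎

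## Appendix B: Lemmas for Proving Theorem 1

Several ideas here are borrowed. Lemma 2 adapts the sign symmetrization of [11]. The factorization in Lemma 4 is of the kind used in [12]. Locating a spectral boundary by the divergence of a second moment is familiar in physics [13]. Lemma 5 combines determinant concentration, as in [14], with the row-deletion argument of [15].

**Lemma 2.** *Up to $o(1)$ in total variation, the law of $(A(x^\star),B_\theta(x^\star))$ is unchanged if the masks are replaced by independent Bernoulli$(1/2)$ masks, independent of the weights.*

**Proof.** Let $O_1,\dots,O_{L-1}$ be independent diagonal matrices of uniform signs, with $O_0=I$ and $O_L=I$. The weights $O_lW_lO_{l-1}$ have the same law as the $W_l$. For the new network the signs cancel in $A$ and $B_\theta$, so these are products of the old weights and the new masks.

Given the old weights and $O_1,\dots,O_{l-1}$, the new preactivation in layer $l$ is $O_l$ times a fixed vector. Almost surely this vector has no zero entry, unless an earlier layer is entirely inactive. That exception has probability at most $\sum_l2^{-n_l}$. Otherwise the new mask is conditionally uniform. ∎

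In the rest of Appendices B and C we condition on these masks. They are then deterministic, with $\operatorname{Tr}D_l/p_l\to1$. We also use the standard fact that all $\|W_l\|$ are bounded w.h.p.

For $z\in\Omega$, let $\Psi=\Psi_\theta(z)$ be the nonnegative $2L\times2L$ matrix that maps $(X_l,Y_l)_{l=0}^{L-1}$ to

$$X_l'=X_{l-1}+\rho_l|\mu|^2Y_l,\qquad Y_l'=\rho_{l+1}X_l+(\theta_{l+1}+|c_{l+1}|^2)Y_{l+1},\tag{11}$$

where $X_{-1}=Y_L=0$. It is irreducible. Let $\gamma_\theta(z)>0$ be its spectral radius.

**Lemma 3.** *A point $z\in\Omega$ is admissible if and only if $\gamma_\theta(z)<1$. Moreover, if $\theta_j>0$ and $\theta'$ is obtained by lowering $\theta_j$ by $\delta$, then $r_{\theta'}(\eta)\to r_\theta(\eta)$ as $\delta\downarrow0$.*

**Proof.** A nonnegative matrix $\Psi$ has spectral radius below one exactly when all leading principal minors of $I-\Psi$ are positive [16, Chapter 6]. Eliminate the variables in the order $X_0,Y_0,X_1,Y_1,\dots$. The resulting equations are

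$$X_l=s_lY_l,\qquad(1-\rho_{l+1}s_l)Y_l=(\theta_{l+1}+|c_{l+1}|^2)Y_{l+1}.$$

The pivots are thus $1$ and $1-\rho_{l+1}s_l$, which proves the first claim.

Let $r=\sup_{\delta>0}r_{\theta'}$, so $r_0\le r\le r_\theta$. By continuity, $\gamma_\theta\le1$ on the connected open set $\{|1-\eta z|>r\}\subset\Omega$.

The sum of the entries of $\Psi^q$ is a finite sum of squared moduli of holomorphic functions, so its logarithm is subharmonic. After division by $q$, these logarithms are locally uniformly bounded above and converge to $\log\gamma_\theta$. By Fatou's lemma, the continuous function $\log\gamma_\theta$ is subharmonic. It is negative near infinity, so the maximum principle makes it negative on the whole set. Hence $r_\theta\le r$. ∎

For a hidden layer $j$, put

$$F_j=\tilde D_{j-1}W_{j-1}\cdots\tilde D_1W_1,\qquad K_j=(I-D_j)W_{j+1}^T\tilde D_{j+1}\cdots W_L^TA,$$

with $F_1=I$ and $K_{L-1}=(I-D_{L-1})W_L^TA$.

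**Lemma 4.** *Let $z$ be admissible for $\theta$. Then the following hold, with limits in probability.*

*(a) W.h.p., $\|(z-J_\theta)^{-1}\|\le C$.*

*(b) $k^{-1}\operatorname{Tr}(z-J_\theta)^{-1}\to\int(z-\lambda)^{-1}d\nu(\lambda)$.*

*(c) If $\theta_j>0$ and $T_j=K_j(z-J_\theta)^{-1}F_j^T$, then $p_j^{-1}\|T_j\|_F^2\to\sum_{q\ge0}(\Psi^q)_{Y_j,Y_{j-1}}$.*

**Proof.** *Step 1: linearization.* Consider vectors with blocks $a_0,\dots,a_{L-1},b_1,\dots,b_L$, where $a_l$ and $b_l$ have size $n_l$. Define a symmetric matrix $\mathcal W$ by

$$(\mathcal Wv)_{b_l}=W_lv_{a_{l-1}},\qquad(\mathcal Wv)_{a_{l-1}}=W_l^Tv_{b_l}.$$

Let $\Lambda$ be the identity on $a_0$ and $b_L$, and let it equal $\begin{pmatrix}0&D_l\\ \tilde D_l&0\end{pmatrix}$ on $(a_l,b_l)$. Let $M$ be diagonal, equal to $z$ on $a_0$ and to $1$ elsewhere. Put $\mathcal L=M-\Lambda\mathcal W$.

Substitution along $a_1,\dots,a_{L-1},b_L,\dots,b_1$ shows that $\mathcal L$ is invertible exactly when $z-J_\theta$ is. It also gives

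$$(\mathcal L^{-1})_{a_0a_0}=(z-J_\theta)^{-1},\qquad(I-D_j)(\mathcal L^{-1}\Lambda)_{b_ja_{j-1}}=\sqrt{\theta_j}\,T_j.\tag{12}$$

*Step 2: the free model.* Write $\mathcal W=\sum_ig_iE_i$, with independent standard Gaussians $g_i$ and deterministic symmetric $E_i$. Let $\ell_i$ be the creation operators on the full Fock space with vacuum $\xi$, so that $\ell_i^*\ell_j=\delta_{ij}$ and $\ell_i^*\xi=0$. Identify a matrix $Z$ with $Z\otimes1$, and put

$$\mathcal C=\sum_iE_i\otimes\ell_i,\qquad\mathcal L_{\rm free}=M-\Lambda(\mathcal C+\mathcal C^*).$$

Then $\mathcal C^*Z\mathcal C=\mathcal S(Z)$, where $\mathcal S(Z)=\mathbb E[\mathcal WZ\mathcal W]$. If $Z$ does not couple different layers, $\mathcal S(Z)$ is diagonal. It equals $p_l^{-1}\operatorname{Tr}Z_{b_lb_l}$ on $a_{l-1}$ and $p_l^{-1}\operatorname{Tr}Z_{a_{l-1}a_{l-1}}$ on $b_l$.

We use two known facts.

- **Spectral inclusion** [10, Theorem 2.1]. Let $H=H_0+\sum g_iH_i$ have self-adjoint $N\times N$ coefficients. Let $s^2=\|\sum_{i\ge1}H_i^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. With probability at least $1-e^{-t^2}$, its spectrum lies within $C(\sqrt{vs}\,(\log N)^{3/4}+vt)$ of that of $H_0\otimes1+\sum H_i\otimes(\ell_i+\ell_i^*)$.
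- **Asymptotic freeness** [9, Section 5.4]. Fix $q$, and let $Z_0,\dots,Z_q$ be deterministic with bounded norms. Then $k^{-1}\operatorname{Tr}(Z_0\mathcal WZ_1\cdots\mathcal WZ_q)$ differs by $o(1)$ in probability from its sum over non-crossing pairings. That sum is the same trace with $\mathcal C+\mathcal C^*$ in place of $\mathcal W$, evaluated in the vacuum state.

*Step 3: factorization.* Put $\beta_l=\prod_{i>l}c_i$ and $\alpha_l=\rho_l\mu/\beta_{l-1}$. Then $1-\alpha_l\beta_l=1/c_l$, and (3) gives $z-\beta_0=\beta_0/\mu$.

Let $\Delta$ be diagonal, equal to $\beta_l$ on $a_l$ and to $\alpha_l$ on $b_l$. Put $G=(M-\Lambda\Delta)^{-1}$ and $\Gamma=G\Lambda$. The matrix $\Gamma$ equals $\mu/\beta_0$ on $a_0$ and $c_L$ on $b_L$. On the two coordinates of a hidden unit in layer $l$, it equals

$$c_l\begin{pmatrix}\alpha_l&1\\1&\beta_l\end{pmatrix}\ \text{(active unit)},\qquad\begin{pmatrix}0&0\\ \sqrt{\theta_l}&0\end{pmatrix}\ \text{(inactive unit)}.$$

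Taking block traces gives $\mathcal S(\Gamma)=\Delta+o(1)$ in norm. Consequently,

$$(I-\Lambda\mathcal C^*G)\,G^{-1}(I-\Gamma\mathcal C)=G^{-1}+\Lambda\mathcal S(\Gamma)-\Lambda(\mathcal C+\mathcal C^*)=\mathcal L_{\rm free}+o(1).\tag{13}$$

*Step 4: inverting the factors.* Define $\Phi(Z)=\mathcal S(\Gamma Z\Gamma^*)$ and $\hat\Phi(Z)=\mathcal S(\Gamma^*Z\Gamma)$. Then

$$\|(\mathcal C^*\Gamma)^q\|^2=\|\Phi^q(I)\|,\qquad\|(\Gamma\mathcal C)^q\|^2=\|\hat\Phi^q(I)\|.$$

Both maps preserve the $2L$-dimensional space of diagonal matrices that are scalar on each block. Their matrices on this space converge as $k\to\infty$.

They also have the same spectral radius there. Indeed, let $\mathcal G(Z)$ be the trace-orthogonal projection of $\Gamma Z\Gamma^*$ onto this space. Since $\mathcal S$ is self-adjoint, $\Phi=\mathcal S\mathcal G$ and $\hat\Phi=(\mathcal G\mathcal S)^*$.

Choose coordinates in which $Z$ equals $Y_l$ on $a_l$ and $\rho_{l+1}X_l/|\beta_l|^2$ on $b_{l+1}$. At an active unit, the two diagonal entries of $\Gamma Z\Gamma^*$ are

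$$\rho_l\big(X_{l-1}+\rho_l|\mu|^2Y_l\big)/|\beta_l|^2\qquad\text{and}\qquad|c_l|^2Y_l+\rho_lX_{l-1}.$$

The first expression also holds on $a_0$, and the second on $b_L$. At an inactive unit the entries are $0$ and $\theta_lY_l$. Comparison with (11) shows that $\Phi\to\Psi$.

By Lemma 3, the powers of $\mathcal C^*\Gamma$ and $\Gamma\mathcal C$ decay geometrically, uniformly for large $k$. So do the powers $(\Lambda\mathcal C^*G)^{q+1}=\Lambda(\mathcal C^*\Gamma)^q\mathcal C^*G$. Neumann series in (13) now give $\|\mathcal L_{\rm free}^{-1}\|\le C$.

Apply spectral inclusion to $\begin{pmatrix}0&\mathcal L\\ \mathcal L^*&0\end{pmatrix}$, for which $s=O(1)$ and $v=O(k^{-1/2})$. This gives $\|\mathcal L^{-1}\|\le2C$ w.h.p., and (a) follows from (12).

*Step 5: traces.* W.h.p. the spectra of $\mathcal L^*\mathcal L$ and of its free counterpart lie in a fixed compact subset of $(0,\infty)$. Approximate $1/x$ there by a polynomial, and write $\mathcal L^{-1}=(\mathcal L^*\mathcal L)^{-1}\mathcal L^*$. Asymptotic freeness then lets us compute (b) and (c) in the free model. By (13),

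$$\mathcal L_{\rm free}^{-1}(v\otimes\xi)=\sum_{q\ge0}(\Gamma\mathcal C)^q(Gv\otimes\xi)+o(\|v\|).$$

The terms lie in different, hence orthogonal, levels of the Fock space. Only $q=0$ contributes to (b). It gives $\mu/\beta_0$, which by (3) equals $(1+\mu)/z=\int(z-\lambda)^{-1}d\nu$, by continuity also at $z=0$.

For (c), let $P$ project onto the inactive coordinates of $b_j$, and let $Q$ project onto $a_{j-1}$. Up to $o(k)$, the free counterpart of $\|P\mathcal L^{-1}\Lambda Q\|_F^2$ is

$$\sum_q\sum_{i_1,\dots,i_q}\|P\Gamma E_{i_1}\cdots\Gamma E_{i_q}\Gamma Q\|_F^2=\sum_q\operatorname{Tr}\big[P\Gamma\,\Phi^q(Q)\,\Gamma^*\big].$$

This equals $\theta_j\operatorname{Tr}(I-D_j)\sum_q(\Phi^q)_{Y_j,Y_{j-1}}$. Divide by $\theta_jp_j$ and use (12). ∎

**Lemma 5.** *Let $\Xi$ be $N\times N$ with independent real $N(0,1/N)$ entries, and fix $K$. Uniformly over complex matrices $T$ with $\|T\|\le K$ and $\|T\|_F^2\ge3N$, with probability tending to one,*

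$$\log|\det(I-\Xi T)|\ge N/(8K^2).$$

**Proof.** Distinct minors of $\Xi$ are uncorrelated, and a minor of order $i$ has second moment $i!/N^i$. Let $e_i$ denote the $i$-th elementary symmetric function of the eigenvalues. By Cauchy–Binet, with $\tau=K^{-2}$,

$$\mathbb E|\det(I-\Xi T)|^2=\sum_i\frac{i!}{N^i}e_i(T^*T)\ge e^{-\tau N}\det(I+\tau T^*T)\ge e^{\tau N/2}.$$

Here we used $i!\ge(\tau N)^ie^{-\tau N}$, and $\log(1+x)\ge x/2$ on $[0,1]$.

By approximation we may take $T$ invertible. Put $H=T^{-1}-\Xi$. It suffices to show that, uniformly in $T$, w.h.p.

$$\log|\det H|^2\ge\log\mathbb E|\det H|^2-o(N).\tag{14}$$

The function $x\mapsto\log(x^2+N^{-1/2})$ is $N^{1/4}$-Lipschitz. By the Hoffman–Wielandt inequality, $f=\log\det(HH^*+N^{-1/2})$ is $N^{1/4}$-Lipschitz in the underlying standard Gaussians. Gaussian concentration gives $\log\mathbb Ee^f\le\mathbb Ef+\sqrt N/2$ and $\operatorname{Var}f\le\sqrt N$. Hence, w.h.p., $f\ge\log\mathbb E|\det H|^2-\sqrt N$. It remains to remove the regularization.

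Let $d$ be the distance from a row of $H$ to an independent complex subspace of codimension $i$. Project the row onto the orthogonal complement and multiply by $\sqrt N$. As a real vector, the result is Gaussian, with covariance eigenvalues $w_a\in[0,1]$ summing to $i$. Whatever its mean,

$$\mathbb Ee^{-sNd^2}\le\prod_a(1+2sw_a)^{-1/2}\le(1+2s)^{-i/2}\qquad(s\ge0).$$

For $i=1$ this gives $\mathbb P(d^2\le N^{-5})=O(N^{-2})$. For $i\ge3$, integration in $s$ gives $\mathbb Ed^{-2}\le N/(i-2)$.

For a matrix of full row rank, the sum of the inverse squared singular values equals the sum of the inverse squared distances from each row to the span of the others [15]. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $H$. The identity gives $\sigma_N^{-2}\le N^6$ w.h.p. Applying it after deleting $i=\lceil N^{3/4}\rceil$ rows, and using interlacing, gives $\mathbb E\sum_{a\le N-i}\sigma_a^{-2}\le N^2/(i-1)$. Therefore, w.h.p.,

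$$f-\log|\det H|^2\le N^{-1/2}\sum_{a\le N-i}\sigma_a^{-2}+i\log(1+N^6)\le N^{7/8}.$$

This proves (14). ∎

## Appendix C: Proof of Theorem 1

Fix $C_0$ such that w.h.p. $\|J_\theta\|\le C_0$ for all $\theta$.

**Upper bound.** Every $z$ with $|1-\eta z|\ge r_+$ is admissible. The bound in Lemma 4(a) extends from each such point to a deterministic neighborhood. A finite cover handles $|z|\le C_0+1$, and a Neumann series handles larger $|z|$. So w.h.p. the resolvent is uniformly bounded on $\{|1-\eta z|\ge r_+\}$. Cauchy's formula on the boundary circle gives $\|(I-\eta J_\theta)^t\|\le Cr_+^t$.

**Moments.** Lemma 4(b) and Cauchy's formula on a large circle give, for every $\theta$ and every polynomial $f$,

$$k^{-1}\operatorname{Tr}f(J_\theta)\to\int f\,d\nu\quad\text{in probability}.\tag{15}$$

**Lower bound.** The squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues. It thus suffices to show that, w.h.p., a fixed positive fraction of the eigenvalues $\lambda$ of $J_\theta$ satisfy $|1-\eta\lambda|>r_-$. For $\theta=0$ the matrix is symmetric, and this follows from (15).

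Suppose $\theta_j>0$. By Lemma 3, we can lower $\theta_j$ by some $\delta\in(0,\theta_j)$ to obtain $\theta'$ with $r_{\theta'}>r_-$. By Lemma 1, a point $z_0$ attaining $r_{\theta'}$ lies in $\Omega$. There $\gamma_{\theta'}(z_0)\ge1$, so irreducibility gives

$$\sum_q\big(\Psi_{\theta'}(z_0)^q\big)_{Y_j,Y_{j-1}}=\infty .$$

By Fatou's lemma, we can fix $z$ near $z_0$, with $|1-\eta z|>r_{\theta'}$, at which this sum exceeds $4/\delta$.

Choose $r$ with $r_{\theta'}<r<|1-\eta z|$, and let $\mathbb D=\{\lambda:|1-\eta\lambda|\le r\}$. By the upper bound, w.h.p. all eigenvalues of $J_{\theta'}$ lie in $\mathbb D$. On $\mathbb D$, the function $\log|z-\lambda|$ is a uniform limit of real parts of polynomials. So (15) gives

$$k^{-1}\log|\det(z-J_{\theta'})|\to U:=\int\log|z-\lambda|\,d\nu(\lambda).$$

The inactive rows of $W_j$ enter $J_\theta$ only through the term $\sqrt{\theta_j}\,F_j^TW_j^TK_j$. They do not occur in $F_j$ or $K_j$. Splitting their variance, with $W'$ an independent copy of $W_j$, gives

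$$J_\theta\overset{d}{=}J_{\theta'}+\sqrt\delta\,F_j^TW'^TK_j .$$

The characteristic polynomial of the right side, evaluated at $z$, is

$$\det(z-J_{\theta'})\,\det(I-\sqrt\delta\,W'^TT_j),$$

where $T_j$ is formed with $\theta'$.

Let $N=\max(n_{j-1},n_j)$, and pad $\sqrt{\delta N/p_j}\,T_j$ with zeros to an $N\times N$ matrix $T$. Conditionally on $T$, the second determinant has the law of $\det(I-\Xi T)$. By Lemma 4, w.h.p. $\|T\|$ is bounded and $\|T\|_F^2\ge3N$. Lemma 5 therefore gives a constant $b>0$ such that, w.h.p.,

$$k^{-1}\log|\det(z-J_\theta)|\ge U+4b.\tag{16}$$

Choose a polynomial $f$ whose real part is within $b$ of $\log|z-\lambda|$ on $\mathbb D$, a set that contains the support of $\nu$. Let $C_1>0$ bound $\log|z-\lambda|-\operatorname{Re}f(\lambda)$ from above on $|\lambda|\le C_0$. If a fraction $\varphi$ of the eigenvalues of $J_\theta$ lies outside $\mathbb D$, then (15) gives

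$$k^{-1}\log|\det(z-J_\theta)|\le U+2b+C_1\varphi+o(1).$$

Comparison with (16) shows that $\varphi\ge b/C_1$ w.h.p. Since $r>r_-$, the lower bound follows. The claim about $R_\theta$ is then Gelfand's formula. ∎

## Appendix D: Proof of Theorem 2

For each $t$, the map $x^{(0)}\mapsto x^{(t)}$ is piecewise affine. Its finitely many pieces are indexed by the masks and clipping decisions at each step. For a fixed index, its linear part obeys

$$V_0=I,\qquad V_{t+1}=\Pi_t(I-\eta B_\theta^TA)V_t+(I-\Pi_t),$$

where $\Pi_t$ projects onto the unclipped coordinates. Thus $\det V_t$ is a polynomial in the weights that equals one when they vanish. Almost surely, all these determinants are nonzero. Preimages of null sets are then null.

Let $E$ be the real subspace corresponding to the generalized eigenspaces of $I-\eta J_\theta$ with eigenvalues of modulus less than $R_\theta$. It is a proper subspace. For almost every start, no iterate lies in $x^\star+E$, and $x^\star$ is not on the boundary of the clipping ball.

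If such a trajectory converges to $x^\star$, it eventually follows (2), from an error $v\notin E$. The Jordan form shows that $\|(I-\eta J_\theta)^tv\|$ lies between a positive multiple of $R_\theta^t$ and a polynomial multiple of $R_\theta^t$. Hence $R_\theta<1$, and the $t$-th root of the error tends to $R_\theta$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** At $z=0$ we have $\mu=-1$, and (4) becomes (5). So (6) says that $0$ is admissible.

If (6) fails, then $0\in\Sigma_\theta$, and $r_\theta\ge1$ for all $\eta$. Under the hypothesis of (b), $\kappa_\theta(-1)>1$. Then $\Sigma_\theta$ contains a neighborhood of $0$, and so $r_\theta>1$. Theorems 1 and 2 complete (b).

Now assume (6). We show that every $z$ with $\operatorname{Re}z\le0$ is admissible. For such $z$ we have $|\mu|\le1$, because $|z-\lambda|\ge\lambda$.

If also $\operatorname{Im}z<0$, then (9) places all $\omega_l$ in $[\pi/2,\pi)$. Hence $\operatorname{Re}(u_l+\mu)\le0$, and $|u_l+\mu|=\operatorname{Im}\mu/\sin\omega_l$ decreases in $l$. Together with (8), this gives

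$$u_l\le1,\qquad|c_l|\le1-\rho_lu_{l-1}.\tag{17}$$

By conjugation and continuity, (17) holds on the whole closed left half-plane.

Put $v_l=s_l-u_l$. We prove by induction that $0\le v_l\le S_l-1$, starting from $v_0=0$. The hypothesis for $l-1$ gives $s_{l-1}\le S_{l-1}<1/\rho_l$. By (4) and (17),

$$0\le v_l=\frac{|c_l|^2v_{l-1}}{(1-\rho_ls_{l-1})(1-\rho_lu_{l-1})}+\frac{\theta_ls_{l-1}}{1-\rho_ls_{l-1}}\le v_{l-1}+\frac{\theta_ls_{l-1}+\rho_lv_{l-1}^2}{1-\rho_ls_{l-1}}\le S_l-1 .$$

So $z$ is admissible, and the compact set $\Sigma_\theta$ lies in the open right half-plane. Finally, $|1-\eta z|<1$ is equivalent to $\eta<2\operatorname{Re}z/|z|^2$. Theorem 1 and (2) now give (a). ∎

**Proof of Corollary 1.** For $L=2$ we have $s_0=u_0<1/\rho_1$ and $s_1=u_1+\theta|\mu|^2/(1-\rho_1u_0)$. By (10),

$$(1-\rho_1u_0)(1-\rho_2s_1)=|\mu|^2\big(1/h(z)-\theta\rho_2\big).$$

Thus $z\in\Omega$ is admissible exactly when $\theta\rho_2h(z)<1$.

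As real $z$ moves from $\pm\infty$ to $\lambda_\pm$, the value $\mu(z)$ moves monotonically away from zero. Meanwhile $h=-1/\zeta'(\mu)$ increases strictly from $0$ to $\infty$. Hence $\Sigma_\theta\cap\mathbb R=[\zeta(m_-),\zeta(m_+)]$, where $m_\pm$ are the solutions of $\zeta'(m)=-\theta\rho_2$ nearest zero. This equation is (7).

Consider a circle $z=1/\eta+Re^{i\phi}$ that strictly encloses this interval. For each $\lambda$ in the support of $\nu$, the quantity $|z-\lambda|^2$ is positive and affine in $\cos\phi$. So $h$ is convex in $\cos\phi$, and its maximum on the circle occurs at a real point. Both real points are admissible, so the whole circle is. This proves the formula for $r_\theta$.

For BP, $S_1=1$ and (6) holds. For LinBP, $S_1=(2-\rho_1)/(1-\rho_1)$, so (6) reads $d_3(d_2-2d_1)>2d_1(d_2-d_1)$. This is equivalent to $(d_2-2d_1)(d_3-2d_1)>2d_1^2$. ∎
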